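# On the Price of Confidence for ε-Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the minimax sample complexity of $\varepsilon$-best arm identification in linear bandits depends on the failure probability $\delta$. The sharp bounds of Maiti, Xu and Jamieson (2026) are all additive: the cost is $d\log(1/\delta)/\varepsilon^2$ plus the cost at constant confidence. We show that this formula fails for adaptive algorithms on general action sets, and we determine what replaces it.

We construct an action set in $\mathbb R^d$ whose adaptive sample complexity is
$$\Theta\left(\frac{d\log(1/\delta)+\min\{d^{4/3}\log(1/\delta),\ d^{5/3}\}}{\varepsilon^2}\right).$$
The additive formula underestimates this by a factor of up to $d^{1/3}$, and no action set gives a larger factor.

We then classify all possible rates. Up to absolute constants, they are exactly the functions $(d\log(1/\delta)+\psi(\log(1/\delta)))/\varepsilon^2$ with $\psi$ non-negative, concave, non-decreasing and at most $d\sqrt{\psi(1)}$. For estimating the optimal value, the same classification holds with the ceiling $d^2$. In particular, value estimation can require $\Omega(d^2/\varepsilon^2)$ samples at constant confidence, which answers a question of Meisami (2026).

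## 1 Introduction

An experimenter who can find a good action with probability $0.95$ can reach probability $1-\delta$ by repeating the experiment about $\log(1/\delta)$ times and comparing the answers. In high dimension this is usually wasteful. Most samples pay for the geometry of the problem, and concentration of measure lets that price be paid once. Guarantees in pure exploration are therefore customarily written as $H_1\log(1/\delta)+H_2$, and the two coefficients are optimized separately.

We examine this convention for linear bandits. A learner knows a compact set $\mathcal X$ spanning $\mathbb R^d$, but not the reward vector $\theta\in\mathbb R^d$. In round $t$ it picks $x_t\in\mathcal X$, using past observations and private randomness, and sees $y_t=\langle x_t,\theta\rangle+\eta_t$ with independent $\eta_t\sim\mathcal N(0,1)$. In *identification*, it must return an arm whose mean is within $\varepsilon$ of $\max_{x\in\mathcal X}\langle x,\theta\rangle$. In *value estimation*, it must return a number within $\varepsilon$ of this maximum. For every $\theta$, it may fail with probability at most $\delta$.

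Maiti, Xu and Jamieson (2026) proved that the best fixed design for identification uses $\Theta((d\log(1/\delta)+w(\mathcal X)^2)/\varepsilon^2)$ samples, where $w(\mathcal X)$ is a Gaussian width. Adaptive algorithms also have to pay the first term. On a union of orthogonal balls, they showed that adaptivity reduces the second term polynomially and leaves the first unchanged. This leads to the following question.

> *Can the savings from adaptivity always be kept at higher confidence for an extra $O(d\log(1/\delta)/\varepsilon^2)$ samples? If not, which dependences on $\delta$ can occur?*

### 1.1 Notations

Throughout, $d\ge2$, $\varepsilon\in(0,1]$ and $L:=\log(1/\delta)\ge3$. We write $T_{\mathcal X}(\varepsilon,L)$ and $V_{\mathcal X}(\varepsilon,L)$ for the smallest budgets with which adaptive algorithms solve identification and value estimation. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

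The norm $\|\cdot\|$ is Euclidean, $\mathbb B_n$ is the unit ball of $\mathbb R^n$, and $g$ is a standard Gaussian vector. The width is
$$w(\mathcal X):=\inf_\lambda\mathbb E\max_{x\in\mathcal X}\langle x,A(\lambda)^{-1/2}g\rangle,\qquad A(\lambda):=\mathbb E_{x\sim\lambda}[xx^\top],$$
where $\lambda$ ranges over distributions on $\mathcal X$.

A *profile* is a concave, non-decreasing function $\psi:[0,\infty)\to[0,\infty)$. It is *admissible* if $\sup\psi\le d\sqrt{\psi(1)}$.

### 1.2 Our Contributions and Techniques

We answer the first question negatively and the second completely, up to absolute constants. For every admissible profile $\psi$, we construct one action set with
$$T_{\mathcal X}(\varepsilon,L)\asymp\frac{dL+\psi(L)}{\varepsilon^2}\qquad\text{for all }\varepsilon\text{ and }L$$
(Theorem 4), and we show that no other dependence on $L$ occurs (Theorem 1). The largest error of the additive formula is then a factor $\Theta(d^{1/3})$ (Corollary 5). For value estimation, the possible profiles are those bounded by $d^2$.

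Our sets are unions of orthogonal bodies, each a perturbation of a ball in $\mathbb R^n$. The perturbation of the support function is an average of $k$ terms that depend on disjoint groups of coordinates. On the hard instances, evaluating one term costs about $n^2/(k\varepsilon^2)$ samples. Polling a few random terms estimates the value at constant confidence. However, a poll of size $L\ll k$ is misleading with probability $e^{-O(L)}$. This suggests a cost of $n^2\min\{L/k,1\}/\varepsilon^2$.

The main difficulty is to show that nothing beats polling. One arm can touch every group, so a learner might learn the average without learning its terms. We exclude this by letting each term record which of two cosets of a lattice contains the corresponding part of $\theta$. For a lightly measured group, Poisson summation shows that the two cosets have likelihoods within a factor $2$. This holds for every transcript and every value of the other groups, so the comparisons can be multiplied even on exponentially unlikely events.

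### 1.3 Related Works

For multi-armed bandits the minimax rate is $dL/\varepsilon^2$ (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). The work closest to ours is Maiti et al. (2026), who restrict attention to guarantees of the form $(H_1L+H_2)/\varepsilon^2$. We use their union construction, their idea of screening regions by value, and their norm estimator. Our results show that this form of guarantee loses a polynomial factor in general. Chandak et al. (2026) obtain additive rates with offline data, for fixed designs and for the ball. In the instance-dependent setting, Simchowitz et al. (2017) and Katz-Samuels et al. (2020) study the $\delta$-free term that matters at moderate confidence.

Meisami (2026) showed that value estimation on the hypercube costs $\Theta(d^2/(\varepsilon^2\log d))$ at constant confidence, and left open whether any set costs more. On the hypercube the additive formula is accurate to within a logarithmic factor. That proof changes the moment-matching priors of Cai and Low (2011) one coordinate at a time, and it uses the fact that no arm can concentrate on a coordinate. We also change the prior one group at a time, but our arms can concentrate, and we need multiplicative comparisons in place of total variation.

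The cost of estimating an average by polling is classical (Canetti et al., 1995). The flatness of Gaussian sums over lattice cosets is the smoothing phenomenon of Micciancio and Regev (2007), which Ling et al. (2014) used to hide a coset from a Gaussian channel. Our Lemma 7 follows the packing argument of Chung et al. (2013).

## 2 Results on the Price of Confidence

Section 2.1 derives the constraints that every rate satisfies. Sections 2.2 and 2.3 define the perturbed ball and prove our main lower bound. Sections 2.4 and 2.5 combine such balls to realize every admissible profile. The results we quote are stated as Facts A–D in Appendix A.

### 2.1 Constraints That Hold for Every Action Set

Fix $\mathcal X$ and $\varepsilon$, and let $\Phi(L):=\varepsilon^2T_{\mathcal X}(\varepsilon,L)$. This function is non-decreasing, and $\Phi(L)\gtrsim dL$ by Fact A(ii). There are two generic ways to raise the confidence.

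**Repetition.** Half the sum of four observations of an arm is an observation for the reward vector $2\theta$. Hence accuracy $\varepsilon/2$ costs at most $4T_{\mathcal X}(\varepsilon,L)$. For $L'\ge L$, run such an algorithm $q=\lceil(L'+1)/L\rceil$ times. With probability at least $1-e^{-L'-1}$, some output is $\varepsilon/2$-best.

Now apply Fact A(i) to the set of outputs, inside its span. This selects an $\varepsilon/2$-best output with failure probability $e^{-L'-1}$, using $O(d(L'+\log q)/\varepsilon^2)=O(dL'/\varepsilon^2)$ samples. Therefore
$$\Phi(L')\lesssim (L'/L)\,\Phi(L).\tag{1}$$

**Fixed design.** Let $H:=\min\{\Phi(3),d^2\}$. Lemma 9 and the bound $w(\mathcal X)\le d$ give $w(\mathcal X)^2\lesssim d\sqrt H$. By Fact A(i),
$$\Phi(L)\lesssim dL+d\sqrt H.\tag{2}$$

To combine these bounds, define
$$\widetilde\psi(L):=\inf_{s\ge3}\Phi(s)(1+L/s),\qquad \psi:=\min\{\widetilde\psi,\ d\sqrt H\}.$$
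Both functions are profiles. Since $\psi(1)\ge H$, the profile $\psi$ is admissible. For $L\ge3$, the choice $s=L$ gives $\widetilde\psi(L)\le2\Phi(L)$. Monotonicity for $s\ge L$ and (1) for $s<L$ give $\widetilde\psi(L)\gtrsim\Phi(L)$. Together with (2), this yields $\Phi(L)\asymp dL+\psi(L)$.

For value estimation, take the median of an odd number $q$ of runs. It fails only if at least half of the runs fail, which has probability at most
$$2^qe^{-qL/2}\le e^{-qL/4}.\tag{3}$$
So (1) holds for $\varepsilon^2V_{\mathcal X}$ too. By Fact B, the same argument applies with $d^2$ in place of $d\sqrt H$. We have proved the following.

**Theorem 1.** *For every $\mathcal X$ and $\varepsilon$, there are an admissible profile $\psi$ and a profile $\psi'\le d^2$ such that, for all $L\ge3$,*
$$\varepsilon^2T_{\mathcal X}(\varepsilon,L)\asymp dL+\psi(L),\qquad \varepsilon^2V_{\mathcal X}(\varepsilon,L)\asymp dL+\psi'(L).$$

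### 2.2 A Lattice Perturbation of the Unit Ball

Let $n=km$, and write $u\in\mathbb R^n$ as $(u_1,\dots,u_k)$ with *groups* $u_i\in\mathbb R^m$.

Take the lattice $\Lambda_0\subset\mathbb R^m$ and the constant $c_0$ of Fact C. Set $\Lambda:=(c_0/\sqrt m)\Lambda_0$ and $a:=c_0^2/8$. Nonzero vectors of $\Lambda$ have length at least $8a$, and nonzero vectors of its dual $\Lambda^*$ have length at least $m$. Fix $z\in\mathbb R^m$ with $\|z\|=4a$. The cosets $\Lambda$ and $\Lambda+z$ are then at distance $4a$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $v\in\mathbb R^m$ and $s\ge0$, define
$$\phi(v):=\sum_{p\in\Lambda+z}\chi\big(\|v-p\|^2/a^2\big),\qquad \phi_s(v):=\mathbb E\,\phi(v+\sqrt s\,g).$$
The summands have disjoint supports, so $\phi$ takes values in $[0,1]$. Its gradient has norm at most $4\|\chi'\|_\infty/a$, and its Hessian has operator norm at most $(2\|\chi'\|_\infty+16\|\chi''\|_\infty)/a^2$. Let $M\ge1$ be an absolute constant bounding both. Every $\phi_s$ inherits these bounds.

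Put $s_0:=a^2/(16m)$. The function $\phi$ equals $0$ within distance $a$ of $\Lambda$, and equals $1$ within distance $a$ of $\Lambda+z$. Markov's inequality gives $\mathbb P(\|\sqrt{s_0}\,g\|>a)\le1/16$, so
$$\phi_{s_0}\le\tfrac1{16}\ \text{ on }\Lambda,\qquad \phi_{s_0}\ge\tfrac{15}{16}\ \text{ on }\Lambda+z.\tag{4}$$

With $\rho:=1/(2M)$, define
$$G(u):=\frac1k\sum_{i=1}^k\phi_{s_0}(\sqrt k\,u_i),\qquad f(\theta):=\|\theta\|\Big(1+\rho\,G\big(\theta/\|\theta\|\big)\Big),\qquad f(0):=0.$$
Then $0\le G\le1$ and $\|\nabla G\|\le M$. The Hessian of $G$ is block diagonal, with operator norm at most $M$.

We check that $f$ is convex. For $\theta\ne0$, let $u=\theta/\|\theta\|$ and $P=I-uu^\top$. Differentiating twice gives
$$\|\theta\|\,\nabla^2f(\theta)=\big(1+\rho G(u)-\rho\langle\nabla G(u),u\rangle\big)P+\rho P\,\nabla^2G(u)\,P\succeq(1-2\rho M)P=0.$$
So $f$ is convex on segments that avoid the origin, and by continuity on all segments. Being positively homogeneous, $f$ is the support function of a convex body $\mathcal Z_{n,k}$, which we call the *perturbed ball*:
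$$\max_{x\in\mathcal Z_{n,k}}\langle x,\theta\rangle=f(\theta),\qquad \mathbb B_n\subseteq\mathcal Z_{n,k}\subseteq\tfrac32\mathbb B_n.$$

We will often replace $\|\theta\|$ by an approximation $r>0$. For $\theta\neq0$, the distance between $\theta/r$ and $\theta/\|\theta\|$ is $|\|\theta\|-r|/r$. Hence
$$\big|f(\theta)-r\big(1+\rho G(\theta/r)\big)\big|\le(1+\rho+\rho M)\,\big|\|\theta\|-r\big|\le2\,\big|\|\theta\|-r\big|.\tag{5}$$

### 2.3 Adaptive Lower Bound for the Perturbed Ball

Let $\kappa:=\rho/32$, and let $m_0$ be the smallest power of two with $\kappa^2m_0\ge48$. Set $r_0:=16\varepsilon/\rho$. Call $\theta$ *low* if $f(\theta)\le r_0+2\varepsilon$, and *high* if $f(\theta)\ge r_0+6\varepsilon$. These thresholds do not depend on $n$ or $k$.

**Theorem 2.** *Let $m\ge m_0$. There is a distribution $\Pi$ on low vectors with the following property. Suppose an adaptive test samples arms of $\mathcal Z_{n,k}$, stops at a possibly random time $\tau$, and labels each low and each high vector correctly with probability at least $1-e^{-L}$. Then*
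$$\mathbb E_{\theta\sim\Pi}[\tau]\gtrsim\frac{n^2\min\{L/k,1\}}{\varepsilon^2}.$$

*Proof.* **The priors.** Let $\gamma$ be the density of $\mathcal N(0,I_n/m)$. For $b\in\{0,1\}^k$, let $\mu_b$ be the measure that gives mass $(\det\Lambda)^k\gamma(v)$ to each point $v\in\prod_i(\Lambda+b_iz)$. For $|\lambda|\le1/2$, apply Lemma 7 to each group with $Q=(1-\lambda)mI_m$. This gives
$$(2/3)^k\le(1-\lambda)^{n/2}\int e^{\lambda m\|v\|^2/2}\,d\mu_b(v)\le(4/3)^k.$$
In particular, the total mass of $\mu_b$ lies in $[(2/3)^k,(4/3)^k]$.

Let $\mathcal U:=\{v:|\|v\|^2/k-1|\le\kappa\}$. We use Chernoff's bound with $\lambda=\pm\kappa/2$, together with $-\log(1-\lambda)\le\lambda+\lambda^2$, to get
$$\mu_b(\mathcal U^c)\le2(4/3)^ke^{-\kappa^2n/8}\le2(4/3)^ke^{-6k},\qquad\text{and hence}\qquad \mu_b(\mathcal U)\ge\tfrac12(2/3)^k.\tag{6}$$

Associate with $v$ the reward vector $\theta(v):=r_0v/\sqrt k$. For $v\in\mathcal U$, inequality (5) with $r=r_0$ gives
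$$\Big|f(\theta(v))-r_0-\frac{16\varepsilon}k\sum_{i=1}^k\phi_{s_0}(v_i)\Big|\le2\kappa r_0=\varepsilon.$$
Write $|b|$ for the number of ones in $b$. By (4), for $v\in\mathcal U$ in the support of $\mu_b$, the vector $\theta(v)$ is low if $b=0$ and high if $|b|\ge k/2$. Let $\Pi$ be the law of $\theta(v)$ when $v$ is drawn from $\mu_0$, restricted to $\mathcal U$ and normalized.

**Comparing likelihoods on every transcript.** Let $N:=n^2/(8r_0^2)$. Let $\mathbb P_v$ be the law under $\theta(v)$ of the test's random seed and its first $\min\{\tau,\lfloor N\rfloor\}$ rounds. The sampling rule cancels from the likelihood ratio, so
$$R(v):=\frac{d\mathbb P_v}{d\mathbb P_0}=\exp\Big(\langle\zeta,v\rangle-\tfrac12v^\top Av\Big),\qquad \zeta=\frac{r_0}{\sqrt k}\sum_ty_tx_t,\qquad A=\frac{r_0^2}k\sum_tx_tx_t^\top.$$

Fix a transcript. Since $\|x_t\|\le2$, we have $\operatorname{tr}A\le km^2/2$. So at least $k/2$ of the diagonal $m\times m$ blocks satisfy $\operatorname{tr}A_{ii}\le m^2$. Call these groups *light*.

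Let $i$ be light, and fix all groups of $v$ other than $v_i$. As a function of $v_i$, the product $\gamma(v)R(v)$ is a positive multiple of $\exp(\langle\zeta',v_i\rangle-\frac12v_i^\top Qv_i)$, where $Q=mI_m+A_{ii}$ has trace at most $2m^2$. The other groups affect only the multiple and the vector $\zeta'$. By Lemma 7, the sum of this function over $\Lambda+z$ is at least half of its sum over $\Lambda$.

Summing over the other groups shows that changing $b_i$ from $0$ to $1$ reduces $\int R\,d\mu_b$ by a factor of at most $2$. We make this change for each light group in turn. It follows that, on every transcript,
$$\int R\,d\mu_0\le2^k\sum_{|b|\ge k/2}\int R\,d\mu_b.\tag{7}$$

**The case $L\ge6k$.** Let $E$ be the event that $\tau\le N$ and the test answers "low". For $|b|\ge k/2$, correctness on high vectors and (6) give
$$\int\mathbb P_v(E)\,d\mu_b(v)\le3(4/3)^ke^{-6k}.$$
Integrate (7) over $E$ with respect to $\mathbb P_0$, and divide by $\mu_0(\mathcal U)$. We obtain
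$$\mathbb P_{\theta\sim\Pi}(E)\le\frac{2^k\cdot2^k\cdot3(4/3)^ke^{-6k}}{\frac12(2/3)^k}=6\,(8e^{-6})^k<\frac14.$$
Under $\Pi$, the test also fails to answer "low" with probability less than $1/4$. Hence $\tau>N$ with probability at least $1/2$, and $\mathbb E_{\theta\sim\Pi}[\tau]\ge N/2\asymp n^2/\varepsilon^2$.

**The case $3\le L<6k$.** Let $q$ be the smallest odd integer with $q\ge24k/L$, so that $q\le36k/L$. By (3), the majority vote of $q$ independent runs errs with probability at most $e^{-6k}$. The previous case gives $q\,\mathbb E_{\theta\sim\Pi}[\tau]\ge N/2$. ∎

### 2.4 Unions of Perturbed Balls

Take a finite, possibly empty, list of pairs $(n_j,k_j)$ such that each $n_j/k_j$ is an integer at least $m_0$ and $\sum_jn_j<d$. Place the bodies $\mathcal Z_{n_j,k_j}$ on disjoint blocks of the first $d-1$ coordinates. Let $\mathcal X$ consist of these bodies and the basis vectors $e_i$ of all unused coordinates. Define
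$$S(L):=\sum_jn_j^2\min\{L/k_j,1\}.$$

**Lower bound.** Draw the blocks $\theta^{(j)}$ of the reward vector independently from the distributions $\Pi_j$ of Theorem 2. Set $\theta_d=r_0+4\varepsilon$, and set the other unused coordinates to zero. Given an identification algorithm, let $\tau_j$ count its pulls of nonzero arms in body $j$.

The algorithm yields a test for body $j$. The test draws the other blocks itself, simulates all pulls not counted by $\tau_j$, and answers "high" exactly when the returned arm lies in body $j$.

- If $\theta^{(j)}$ is low, then $e_d$ beats every arm of body $j$ by at least $2\varepsilon$.
- If $\theta^{(j)}$ is high, then some arm of body $j$ beats every arm outside it by at least $2\varepsilon$.

So the test errs with probability at most $e^{-L}$, and Theorem 2 bounds $\mathbb E[\tau_j]$ from below. These bounds all hold under the same product prior. Adding them gives $\varepsilon^2T_{\mathcal X}\gtrsim S(L)$.

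For value estimation, set $\theta_d=0$ and answer "high" when the estimate exceeds $r_0+4\varepsilon$. The same argument gives $\varepsilon^2V_{\mathcal X}\gtrsim S(L)$. Facts A(ii) and B supply the term $dL$.

**Upper bound.** Theorem 6 in Section 3 estimates the value of body $j$ to accuracy $\alpha$, with failure probability $e^{-\ell}$, from $O(c_j(\ell)/\alpha^2)$ samples, where
$$c_j(\ell):=n_j\ell+n_j^2\min\{\ell/k_j,1\}.$$
For a basis vector, the empirical mean does the same with $c(\ell)=\ell$. Each of these costs satisfies $c(\ell)\le c(L)\,\ell/L$ for $\ell\ge L$, and their sum at $L$ is $dL+S(L)$.

Lemma 8, a version of Median Elimination with unequal costs, therefore solves value estimation with $O((dL+S(L))/\varepsilon^2)$ samples. For identification, we use that lemma to select a body or basis vector, and then run the fixed design of Fact A(i) inside the selected body. Both steps use parameters $(\varepsilon/2,L+1)$. This establishes the next theorem.

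**Theorem 3.** *For the set $\mathcal X$ above, and all $\varepsilon$ and $L$,*
$$\varepsilon^2V_{\mathcal X}(\varepsilon,L)\asymp dL+S(L),\qquad dL+S(L)\lesssim\varepsilon^2T_{\mathcal X}(\varepsilon,L)\lesssim dL+S(L)+\max_jn_j^2.$$

### 2.5 Structured Sets $\mathcal X$ That Realize Every Profile

Let $\psi$ be admissible, so that in particular $\psi(1)\le d^2$. If $\psi(1)<16m_0^2$, then $\psi\le4m_0d$, and the empty list has the rate $dL+\psi(L)$.

Otherwise, let $n$ be the largest power of two with $16n^2\le\psi(1)$. Then $m_0\le n\le d/4$ and $\sup\psi\le8dn$. Write $n/m_0=2^J$. Let $\bar\psi$ be the piecewise linear function that vanishes at $0$, agrees with $\psi$ at $1,2,4,\dots,2^J$, and is constant afterwards. It is concave and non-decreasing, so
$$\bar\psi(L)=\sum_{i=0}^J\beta_i\min\{L/2^i,1\}\qquad\text{with }\beta_i\ge0\text{ and }\sum_i\beta_i=\psi(2^J).$$

Define non-negative integers $\nu_i$ by
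$$\nu_0+\dots+\nu_i=1+\Big\lfloor\frac{\beta_0+\dots+\beta_i}{16n^2}\Big\rfloor,$$
and put $\nu_i$ copies of the pair $(n,2^i)$ in the list. The total dimension is at most $n+8dn/(16n)\le3d/4$, so the list is valid.

For $L\ge1$, the weights $\min\{L/2^i,1\}$ start at $1$ and are non-increasing in $i$. Summation by parts gives
$$\bar\psi(L)/16\le S(L)\le\bar\psi(L)/16+n^2\le\psi(L)/8.$$
For $1\le L\le2^J$, concavity gives $\psi(L)\le2\bar\psi(L)$. For $L\ge2^J$, we have $\psi(L)\le8dn\le8m_0dL$. Thus $dL+S(L)\asymp dL+\psi(L)$.

Finally, $\nu_0\ge1$ gives $S(L)\ge n^2$, which absorbs the last term in Theorem 3. This proves the first part of our main theorem. The second part uses a different list, given in Appendix B.

**Theorem 4.**

1. *For every admissible profile $\psi$, there is a compact set $\mathcal X$ spanning $\mathbb R^d$ with $\varepsilon^2T_{\mathcal X}(\varepsilon,L)\asymp dL+\psi(L)$ for all $\varepsilon\in(0,1]$ and $L\ge3$.*
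2. *For every profile $\psi\le d^2$, there is such a set with $\varepsilon^2V_{\mathcal X}(\varepsilon,L)\asymp dL+\psi(L)$ for all $\varepsilon\in(0,1]$ and $L\ge3$.*

We can now measure the error of the additive formula.

**Corollary 5.** *For every $d$ and $\varepsilon$,*
$$\sup_{\mathcal X,L}\frac{T_{\mathcal X}(\varepsilon,L)}{T_{\mathcal X}(\varepsilon,3)+dL/\varepsilon^2}\asymp d^{1/3},\qquad \sup_{\mathcal X,L}\frac{V_{\mathcal X}(\varepsilon,L)}{V_{\mathcal X}(\varepsilon,3)+dL/\varepsilon^2}\asymp d^{1/2},\qquad \sup_{\mathcal X}V_{\mathcal X}(\varepsilon,3)\asymp\frac{d^2}{\varepsilon^2}.$$

*Proof.* Let $\psi$ be a profile and $H=\psi(1)$, so that $\psi(L)\le HL$ for $L\ge1$. If $\psi$ is admissible, then
$$\psi(L)\le(HL)^{1/3}(d\sqrt H)^{2/3}=d^{1/3}(dL)^{1/3}H^{2/3}\le d^{1/3}(dL+H).$$
If $\psi\le d^2$, then $\psi(L)\le d\sqrt{HL}\le d^{1/2}(dL+H)$. The upper bounds follow from Theorem 1.

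For the lower bounds, apply Theorem 4 to three profiles: $\min\{d^{4/3}L,d^{5/3}\}$ at $L=3d^{1/3}$, then $\min\{d^{3/2}L,d^2\}$ at $L=3d^{1/2}$, and finally the constant $d^2$. ∎

Table 1 describes the first of these sets. On it, any guarantee $(H_1L+H_2)/\varepsilon^2$ valid for all $L$ must have $H_1\gtrsim d^{4/3}$ or $H_2\gtrsim d^{5/3}$. Every such guarantee is therefore loose by a factor $\Omega(d^{1/3})$, either for large $L$ or at $L=3$.

| Range of $L$ | $\varepsilon^2T_{\mathcal X}$ | Additive formula | An optimal strategy |
|---|---|---|---|
| $3\le L\le d^{1/3}$ | $d^{4/3}L$ | $d^{4/3}$ | repeat the constant-confidence algorithm |
| $d^{1/3}\le L\le d^{2/3}$ | $d^{5/3}$ | $dL$ | fixed design |
| $L\ge d^{2/3}$ | $dL$ | $dL$ | fixed design |

*Table 1: Rates, up to constants, for the profile $\min\{d^{4/3}L,d^{5/3}\}$.*

The gap is caused entirely by the perturbation. If each body in this set is replaced by a true ball, then Fact A and Lemma 8 give the additive bound $O((dL+d^{4/3})/\varepsilon^2)$.

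## 3 An Algorithm for Value Estimation on the Perturbed Ball

We now supply the estimator used in Section 2.4. It must work for every $\theta$. When $\|\theta\|$ is much larger than the target accuracy, many terms of $G$ have to be polled. Each group is then cheaper to measure, and the two effects cancel provided the estimate of each term is unbiased. The Gaussian smoothing in the definition of $G$ makes unbiased estimates available.

**Theorem 6.** *For $\alpha\in(0,1]$ and $\ell\ge3$, there is an algorithm that takes*
$$O\left(\frac{n\ell+n^2\min\{\ell/k,1\}}{\alpha^2}\right)$$
*samples from $\mathcal Z_{n,k}$ and, for every $\theta$, estimates $f(\theta)$ to accuracy $\alpha$ with probability at least $1-e^{-\ell}$.*

For $\ell\ge k$ this is Fact B. For $\ell<k$, we show that Algorithm 1 takes $O(n^2/(k\alpha^2))$ samples and has error at most $7\alpha$ with probability at least $0.9$. The theorem then follows by rescaling $\alpha$ and taking the median of $O(\ell)$ runs.

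> **Algorithm 1: Polling estimator**
>
> 1. Use Fact A(iii) to find $r$ with $|r-\|\theta\||\le\alpha$, with probability at least $0.95$. If $r\le\alpha$, return $0$.
> 2. Let $q=\min\{k,\lceil r^2/\alpha^2\rceil\}$. Draw a uniformly random set $I$ of $q$ groups.
> 3. Pull each basis vector of these groups $K=\lceil32n/(a^2q\alpha^2)\rceil$ times. Let $\widehat\theta_i\in\mathbb R^m$ be the empirical means for group $i$.
> 4. Let $s=k/(Kr^2)$ and $\widehat G=\frac1q\sum_{i\in I}\phi_{s_0-s}(\sqrt k\,\widehat\theta_i/r)$. Return $r(1+\rho\widehat G)$.

**Sample count.** All queries lie in $\mathbb B_n\subseteq\mathcal Z_{n,k}$. Step 1 takes $O(n/\alpha^2)$ samples. Whatever the value of $r$, step 3 takes $qmK\le32nm/(a^2\alpha^2)+n$ samples. The total is $O(nm/\alpha^2)=O(n^2/(k\alpha^2))$.

**Bias.** Condition on a value $r>\alpha$. Then $q\le2r^2/\alpha^2$, so
$$s\le\frac{a^2}{32m}\cdot\frac{q\alpha^2}{r^2}\le s_0,\tag{8}$$
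and step 4 is well defined. The argument of $\phi_{s_0-s}$ has law $\mathcal N(\sqrt k\,\theta_i/r,\ sI_m)$. Gaussian variances add, so the $i$-th term has mean $\phi_{s_0}(\sqrt k\,\theta_i/r)$. Averaging over $I$ gives $\mathbb E\,\widehat G=G(\theta/r)$.

**Variance.** The variance of $\mathbb E[\widehat G\mid I]$ is zero if $q=k$. Otherwise it is at most $1/q\le\alpha^2/r^2$, because we sample numbers in $[0,1]$ without replacement.

Given $I$, the terms are independent. By the Gaussian Poincaré inequality, each has variance at most $M^2s$. So (8) gives $\operatorname{Var}(\widehat G\mid I)\le M^2s/q\le M^2\alpha^2/r^2$. The output therefore has variance at most $\rho^2(1+M^2)\alpha^2\le\alpha^2$.

**Final guarantee.** Suppose step 1 succeeds. If $r\le\alpha$, then $0\le f(\theta)\le3\alpha$. Otherwise, (5) puts the mean of the output within $2\alpha$ of $f(\theta)$. By Chebyshev's inequality, the output is within $5\alpha$ of its mean with probability at least $0.96$. The total failure probability is below $0.1$. ∎

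## 4 Conclusion and Future Works

We determined, up to absolute constants, every way in which the minimax cost of identification or value estimation can depend on the confidence level. In the worst case, nothing improves on the better of two simple strategies: repeating a constant-confidence algorithm, or using a fixed design.

Our sets rely on a non-explicit lattice, and our constants are large. Does a standard combinatorial action set also violate the additive formula by a polynomial factor? By Fact A(i), such a set needs $\exp(d^{\Omega(1)})$ arms. Our classification also does not say how to compute the profile of a given set. A geometric condition that forces additivity would be a useful first step.

## Appendix A. Technical Lemmas

**Fact A** (Maiti et al., 2026, Theorems 1, 2 and 8 and Proposition 4).

- (i) In any dimension $d\ge1$, a fixed design solves identification with $O((dL+w(\mathcal X)^2)/\varepsilon^2)$ samples. Moreover $w(\mathcal X)\le d$, and $w(\mathcal X)^2\lesssim d\log|\mathcal X|$ for finite $\mathcal X$.
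- (ii) For $d\ge2$, every action set has $T_{\mathcal X}(\varepsilon,L)\gtrsim dL/\varepsilon^2$.
- (iii) The norm $\|\theta\|$ can be estimated to accuracy $\varepsilon$, with failure probability $e^{-L}$, from $O(dL/\varepsilon^2)$ adaptive samples in $\mathbb B_d$.

**Fact B** (Meisami, 2026, Proposition 6). Every action set has $dL\lesssim\varepsilon^2V_{\mathcal X}(\varepsilon,L)\lesssim dL+d^2$.

**Fact C** (Conway–Thompson; see Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). There is an absolute constant $c_0\in(0,1]$ such that every $\mathbb R^m$ contains a self-dual lattice $\Lambda_0$ whose nonzero vectors have length at least $c_0\sqrt m$.

**Fact D** (Dvoretzky–Milman; see Vershynin, 2018, Section 11.3). There is an absolute constant $c_1>0$ with the following property. If $\mathcal X\subseteq\mathbb B_d$ and $1\le p\le c_1(\mathbb E\max_{x\in\mathcal X}\langle x,g\rangle)^2$, then some $\Gamma\in\mathbb R^{p\times d}$ satisfies $\frac12\mathbb B_p\subseteq\operatorname{conv}(\Gamma\mathcal X)\subseteq\mathbb B_p$.

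**Lemma 7 (Smoothing).** *Let $\Lambda\subset\mathbb R^m$ be a lattice whose nonzero dual vectors have length at least $m$. Let $F(v)=\exp(\langle\zeta,v\rangle-\frac12v^\top Qv)$, where $\zeta\in\mathbb R^m$, $Q\succ0$ and $\operatorname{tr}Q\le2m^2$. Then, for every $c\in\mathbb R^m$,*
$$\frac23\int F\le\det\Lambda\sum_{v\in\Lambda+c}F(v)\le\frac43\int F.$$

*Proof.* The Fourier transform of the Gaussian density $F/\int F$ has modulus $p(y):=\exp(-2\pi^2y^\top Q^{-1}y)$. By Poisson summation,
$$\Big|\frac{\det\Lambda\sum_{v\in\Lambda+c}F(v)}{\int F}-1\Big|\le\sum_{y\in\Lambda^*\setminus\{0\}}p(y).$$

Let $\xi\sim\mathcal N(0,Q/(4\pi^2))$, whose density is proportional to $p$. Let $D$ be the open ball of radius $m/2$ around the origin. Markov's inequality gives $\mathbb P(\xi\notin D)\le\operatorname{tr}Q/(\pi^2m^2)<1/4$.

Since $p(y+x)+p(y-x)\ge2p(y)p(x)$ and $D=-D$, we have $\mathbb P(\xi\in y+D)\ge p(y)\,\mathbb P(\xi\in D)$. The sets $y+D$ for $y\in\Lambda^*$ are disjoint, so $\sum_{y\in\Lambda^*}p(y)\le4/3$. Subtracting $p(0)=1$ finishes the proof. ∎

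**Lemma 8 (Median Elimination with unequal costs).** *Consider finitely many items with unknown values $f_j$. Suppose that, for all $\alpha\in(0,1]$ and $\ell\ge L$, item $j$ can be estimated to accuracy $\alpha$ with failure probability $e^{-\ell}$ using at most $c_j\ell/(L\alpha^2)$ fresh samples. Then $O(\sum_jc_j/\varepsilon^2)$ samples suffice to find an $\varepsilon$-best item and an $\varepsilon$-accurate estimate of $\max_jf_j$, with probability at least $1-e^{-L}$.*

*Proof.* Let $\alpha=\varepsilon/3$. Round the costs up to powers of two, and split the items into classes of equal cost.

In each class we follow Even-Dar et al. (2002). In round $t\ge1$, estimate every survivor to accuracy $\alpha_t=\frac\alpha8(4/5)^t$ with failure probability $\delta_t=e^{-L-t-3}$. Keep the better half, rounded up, and stop when one item remains.

The best surviving value can drop by more than $2\alpha_t$ only if the best survivor's estimate fails or at least half of all estimates fail. By Markov's inequality, this has probability at most $3\delta_t$. Since $\sum_t2\alpha_t=\alpha$, the class containing a best item produces an $\alpha$-best finalist, except with probability $\sum_t3\delta_t\le e^{-L-2}$. These rounds cost $O(\sum_jc_j/\varepsilon^2)$ in total, because $\sum_t2^{-t}(25/16)^t(t+4)<\infty$.

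Order the finalists by decreasing cost, and estimate the $i$-th to accuracy $\alpha$ with failure probability $e^{-L-i-1}$. Their costs decrease geometrically, so this takes $O(\max_jc_j/\varepsilon^2)$ samples. Return the largest estimate and its item. Except with probability $e^{-L-2}+e^{-L-1}\le e^{-L}$, the item is $3\alpha$-best and the estimate is within $2\alpha$ of the maximum. ∎

The last lemma is used only for the converse in Section 2.1. It combines Fact D with the standard Gaussian-prior lower bound for the ball (see Chen et al., 2024).

**Lemma 9.** *Every action set has $w(\mathcal X)^2\lesssim d\sqrt{\varepsilon^2T_{\mathcal X}(\varepsilon,3)}$.*

*Proof.* Write $T=T_{\mathcal X}(\varepsilon,3)$. By Kiefer and Wolfowitz (1960), some design $\lambda$ has $x^\top A(\lambda)^{-1}x\le d$ for all $x\in\mathcal X$. Both sides of the lemma are invariant under invertible linear maps, so we may assume that $A(\lambda)=I/d$ and $\mathcal X\subseteq\mathbb B_d$.

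Let $W:=\mathbb E\max_{x\in\mathcal X}\langle x,g\rangle$, so that $w(\mathcal X)^2\le dW^2$. It suffices to prove $\varepsilon^2T\gtrsim W^4$. If $c_1W^2<1$, this follows from Fact A(ii). Otherwise let $p=\lfloor c_1W^2\rfloor$, take $\Gamma$ from Fact D, and set $\theta=\Gamma^\top u$ with $u\sim\mathcal N(0,\sigma^2I_p)$.

The optimal value is at least $\|u\|/2$, and every arm has mean at least $-\|u\|$. Since $\mathbb E\|u\|\ge\sigma\sqrt{2p/\pi}$, the returned arm $\widehat x$ satisfies
$$\mathbb E\langle\widehat x,\theta\rangle\ge\Big(\frac{1-e^{-3}}2-e^{-3}\Big)\mathbb E\|u\|-\varepsilon\ge\frac{\sigma\sqrt p}3-\varepsilon.$$

Let $A=\sum_t(\Gamma x_t)(\Gamma x_t)^\top$, which has trace at most $T$. The posterior covariance of $u$ is $(\sigma^{-2}I+A)^{-1}\succeq\sigma^2I-\sigma^4A$. So the posterior mean $\widehat u$ has $\mathbb E\|\widehat u\|^2\le\sigma^4T$, and
$$\mathbb E\langle\widehat x,\theta\rangle=\mathbb E\langle\Gamma\widehat x,\widehat u\rangle\le\sigma^2\sqrt T.$$
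Taking $\sigma=6\varepsilon/\sqrt p$ gives $\varepsilon^2T\ge(p/36)^2$. ∎

## Appendix B. Realizing Every Profile for Value Estimation

We prove the second part of Theorem 4. Let $\psi\le d^2$ be a profile. Let $\mathcal P$ be the set of pairs $(n,k)$ from $\{1,2,4,\dots\}$ with $n\ge m_0k$ and $16n^2\le\psi(k)$. Every such pair has $n\le d/4$. Define
$$S^*(L):=\max_{(n,k)\in\mathcal P}\min\{(n^2/k)L,\ n^2\},$$
with $S^*=0$ if $\mathcal P$ is empty.

Our list has one copy of each pair in $\mathcal P$ for which $(n^2/k,n^2)$ is maximal in the coordinatewise order. Two listed pairs differ in both coordinates, and all coordinates are powers of two. Hence $\sum_jn_j\le d/2$, and the list is valid. Splitting the sum $S(L)$ according to which term attains each minimum gives two geometrically dominated sums. Therefore $S^*\le S\le4S^*$.

It remains to compare $S^*$ with $\psi$. Concavity and monotonicity give $\psi(k)\min\{L/k,1\}\le\psi(L)$, so $S^*\le\psi$. For the other direction, fix $L\ge3$ and let $k$ be the power of two in $(L/2,L]$. Then $\psi(L)\le2\psi(k)$, and there are two cases.

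- If $\psi(k)\ge16m_0^2k^2$, let $n$ be the largest power of two with $16n^2\le\psi(k)$. Then $(n,k)\in\mathcal P$, and $S^*(L)\ge n^2\ge\psi(L)/128$.
- Otherwise $\psi(k)\le\min\{d^2,16m_0^2k^2\}\le4m_0dk$, so $\psi(L)\le8m_0dL$.

Thus $dL+S(L)\asymp dL+\psi(L)$, and Theorem 3 completes the proof. ∎
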